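\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\trust}{\textsc{Trust}}
\newcommand{\overflow}{\textsc{Overflow}}
\newcommand{\catchup}{\textsc{CatchUp}}
\newcommand{\tmerge}{\textsc{ThresholdMerge}}

\title{Optimal Deterministic Online Interval Scheduling on Parallel Machines, With and Without Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider irrevocable online interval scheduling on $m$ identical machines, where lengths lie in $[1,\Delta]$ and the goal is to maximize the total accepted length. We determine the optimal deterministic competitive ratio exactly, for every $m$ and every $\Delta>1$. It is the unique $c$ such that
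\[
\max_{1\le j\le m}\Big(\frac{jc}{m}-1\Big)\Big(1+\frac cm\Big)^{m-j}=\Delta .
\]
The same formula gives the exact value of each random bit on a single machine.

We then ask how smoothly a robust deterministic algorithm can degrade with the error of binary predictions. For one machine we find the exact trade-off. For every fixed $m$ we find the exact limiting trade-off as $\Delta\to\infty$, which is described by the Legendre polynomial of degree~$m$. In both settings optimal robustness rules out smoothness, while any larger robustness factor allows both smoothness and $1$-consistency.
\end{abstract}

\section{Introduction}

In online interval scheduling~\cite{LT}, requests for a reusable resource arrive in order of their start times. Each request must be accepted or rejected on arrival, and an accepted request occupies one machine until it ends. The objective is the total time for which machines are in use. The difficulty is that a short request may take the last free machine just before a long one appears.

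Antoniadis, Shahheidar, Shahkarami and Soltani~\cite{ASSS} studied the single-machine problem when every interval comes with a prediction of whether to accept it. Their \textsc{Trust-and-Switch} framework is optimal under perfect predictions. Up to an additive term, it is also as robust as the classical algorithm it is given. However, it abandons the predictions for good at the first detected error. Their \textsc{SmoothMerge} algorithm tolerates errors, but it is randomized and its guarantee gives up $1$-consistency. They propose settings with resource constraints as a next step.

Two questions follow. First, what is the best robustness that such a framework can have with $m$ machines? This is the classical deterministic competitive ratio, and to our knowledge its exact value was known only for $m=1$. Second, can a deterministic algorithm be consistent, robust and smooth at once, and at what price? We answer the first question completely. We answer the second exactly for one machine, and in the limit of large $\Delta$ for any fixed number of machines.

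\subsection{Our Results and Techniques}

Let $\trust$ be the algorithm that follows the predictions, and let $\eta=1-|\trust|/|\opt|$ be the prediction error, as in~\cite{ASSS}. We seek deterministic algorithms with
\[
|\opt|\le\beta\,|\alg|+O(1)\qquad\text{and}\qquad |\alg|\ge(1-C\eta)\,|\opt| .
\]
We call them $\beta$-robust and $C$-smooth. A $C$-smooth algorithm is in particular $1$-consistent.

\paragraph{The \overflow\ Algorithm.}
Our main result is that the optimal deterministic ratio is the number $c(m,\Delta)$ defined in the abstract (Theorem~\ref{thm:ratio}). For example,
\[
c(1,\Delta)=\Delta+1,\qquad c(2,\Delta)=\min\{\Delta+1,\;2\sqrt{\Delta+1}\},\qquad \lim_{m\to\infty}c(m,\Delta)=2+\ln\Delta ,
\]
and $c(m,\Delta)=m\Delta^{1/m}+O(m)$ for $\Delta\ge 3^{m-1}$. The algorithm never looks at how many machines are free. Each accepted interval pours a volume proportional to its length over its own span, and whatever does not fit runs off into the future. An interval is rejected exactly when its span is already full. The competitive ratio is then immediate, and the work lies in showing that $m$ machines suffice.

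\paragraph{Smoothness on One Machine.}
For $m=1$ and $\beta>\Delta+1$, the best possible slope is exactly $C=(\beta-1)/(\beta-\Delta-1)$. At the optimal robustness $\beta=\Delta+1$, no finite slope is possible (Theorem~\ref{thm:single}). Thus the sensitivity of \textsc{Trust-and-Switch} with a greedy fallback is unavoidable for a deterministic algorithm.

\paragraph{The \tmerge\ Algorithm.}
For $m$ machines, write $\beta=m\Delta^{1/m}/y$ and $C=(\beta-1)/(\beta-\alpha)$ with $\alpha=\Delta^{1/m}/x<\beta$. For large $\Delta$, this pair of guarantees is achievable if
\[
\max_{0\le\lambda\le1}\ \sum_{i=0}^m\binom mi^2(\lambda x)^i\big((1-\lambda)y\big)^{m-i}
\]
is below $1$, and impossible if it is above $1$ (Theorem~\ref{thm:frontier}). In particular, $x+y<1$ always suffices. The algorithm keeps using the predictions even when it does not follow them. It counts the machines that the predicted schedule has left, since this number limits how much that schedule can still gain.

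\paragraph{Random Bits.}
On one machine, the optimal ratio with $b$ random bits is exactly $c(2^b,\Delta)$ (Proposition~\ref{prop:bits}).

\subsection{Related Work}

\paragraph{Online Interval Scheduling.}
Lipton and Tomkins~\cite{LT} gave a randomized $O((\log\Delta)^{1+\epsilon})$-competitive algorithm that does not know $\Delta$, and Faigle, Garbe and Kern~\cite{FGK} extended the randomized theory to several machines. For known $\Delta$, Goyal and Gupta~\cite{GG} analyzed threshold rules. The sharpest deterministic bounds we know are those of Ekbatani, Feng, Kash and Niazadeh~\cite{EFKN}, in a more general assignment model. They prove an upper bound of $\ln\Delta+4$ as the capacity tends to infinity, and a lower bound of $\ln\Delta+2$. Nekouyan, Sun, Boutaba and Tan~\cite{NSBT} treat finite $m$ by randomized rounding and obtain order-optimal ratios.

The closest lower-bound technique comes from load maximization for jobs with slack~\cite{Lee,JSS}. The adversary in Section~\ref{sec:lb} adapts that of Jamalabadi, Schwiegelshohn and Schwiegelshohn~\cite{JSS}, in which nearly equal jobs are followed by a geometric ladder. The new part of Theorem~\ref{thm:ratio} is an algorithm that matches this adversary for all parameters.

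\paragraph{Learning-augmented Algorithms.}
Consistency and robustness were introduced in~\cite{LV}. Elenter et al.~\cite{EADL} observed that Pareto-optimal algorithms can be \emph{brittle}: a tiny error can cause worst-case performance. Combining online algorithms by repeated switching is classical~\cite{FKLMSY,BB}, and has recently been used to obtain smoothness for $k$-server and caching~\cite{kserver,caching}. The rule that balances two guarantees in Lemma~\ref{lem:switch} is Blackwell's~\cite{Bla}, in the form of regret matching~\cite{HM}.

\paragraph{Online Interval Scheduling with Predictions.}
Boyar et al.~\cite{BFKL} consider unit weights. Karavasilis~\cite{Kar} and Han~\cite{Han} consider proportional weights on one machine, with revocable decisions and arbitrary arrival order. Our prediction model and error measure are those of~\cite{ASSS}.

\section{Preliminaries}

An instance is a finite sequence of intervals $I=[r,d)$, presented in non-decreasing order of release time $r$, with ties in any order. Each length $|I|=d-r$ lies in $[1,\Delta]$, where $\Delta>1$ is known. A set of intervals is \emph{feasible} if no point lies in more than $m$ of them. An online algorithm irrevocably accepts or rejects each interval on arrival and must keep the accepted set feasible. We write $|\alg|$ for the accepted length and $|\opt|$ for the largest length of a feasible subset. An algorithm is $c$-\emph{competitive} if $|\opt|\le c\,|\alg|$ on every instance.

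\paragraph{Prediction Setup.}
Each interval arrives with a bit. The algorithm $\trust$ accepts an interval if its bit is $1$ and a machine is free. We call the intervals accepted by $\trust$ \emph{predicted}. They can be recognized online and form a feasible set. In proofs we abbreviate
\[
A=|\alg|,\qquad O=|\opt|,\qquad T=|\trust|,\qquad E=O-T=\eta\,O .
\]

\paragraph{Performance Metrics.}
Below, $K$ denotes a constant that does not depend on the instance. As in the guarantees of~\cite{ASSS}, robustness allows such an additive term. An algorithm is
\begin{itemize}
\item $\beta$-\emph{robust} if $O\le\beta A+K$ on every instance;
\item $C$-\emph{smooth}, for $C\ge 1$, if $O-A\le CE$ on every instance;
\item an $(\alpha,\beta)$-\emph{merge} if it is $\beta$-robust and $T\le\alpha A+K$ on every instance.
\end{itemize}
The last notion has the form of the guarantee of \textsc{SmoothMerge}. Our lower bounds with predictions hold even for merges, which is stronger by the following observation.

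\begin{observation}\label{obs:merge}
Let $1\le\alpha<\beta$ and $C=(\beta-1)/(\beta-\alpha)$. A $\beta$-robust and $C$-smooth algorithm is an $(\alpha,\beta)$-merge.
\end{observation}
\begin{proof}
We have $CT\le(C-1)O+A\le((C-1)\beta+1)A+CK$, and $(C-1)\beta+1=C\alpha$.
\end{proof}

\begin{observation}\label{obs:mono}
If $E'$ is the value of $E$ on a prefix of the instance, then $E\ge E'-m\Delta$.
\end{observation}
\begin{proof}
Take an optimal solution of the prefix and delete the at most $m$ intervals that contain the next release time. Adding all later predicted intervals gives a feasible set of length at least $T+E'-m\Delta$.
\end{proof}

Our adversaries play in \emph{rounds} that are disjoint in time, so $A$, $O$ and $T$ add up over rounds. We describe each round as if it started at time $0$.

\section{Warm-up: A Single Machine}

\paragraph{Algorithm \catchup.}
Fix $\beta\ge\Delta+1$. When $I$ arrives, let $O$ be the optimum of all intervals so far, including $I$, and let $A$ be the length accepted so far. Accept $I$ if the machine is free and either $I$ is predicted or $O>\beta A+\beta-1$.

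\begin{theorem}\label{thm:single}
Let $m=1$ and $\beta\ge\Delta+1$. Then \catchup\ is $1$-consistent and satisfies $|\opt|\le\beta|\alg|+\beta-1$. If $\beta>\Delta+1$, it is $C$-smooth for
\[
C=\frac{\beta-1}{\beta-\Delta-1},
\]
and no deterministic $\beta$-robust algorithm has a smaller slope. No deterministic $(\Delta+1)$-robust algorithm is $C$-smooth for any finite $C$.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Disjoint intervals that start inside an accepted interval $J$ have total length at most $|J|+\Delta\le(\Delta+1)|J|$.

Consider the last interval that is rejected while the machine is free, and let $O_0,A_0$ be the values at that moment. If there is none, let both be $0$. Then $O_0\le\beta A_0+\beta-1$. Every later interval starts inside an interval accepted after that moment, possibly itself. Hence $O\le O_0+(\Delta+1)(A-A_0)\le\beta A+\beta-1$.

Let $\nu$ be the number of accepted intervals that are not predicted. Every rejected predicted interval starts inside one of them, so
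\begin{equation}\label{eq:missed}
T\le A+\Delta\nu .
\end{equation}
If $\nu=0$, then $O-A\le E$. Otherwise, let primes denote values just before the $\nu$-th such interval is accepted. Then $O'>\beta A'+\beta-1$ and $A'\ge\nu-1$. As in~\eqref{eq:missed}, $T'\le A'+\Delta(\nu-1)$. Therefore
\[
E'>(\beta-1)A'-\Delta(\nu-1)+\beta-1\ge(\beta-\Delta-1)\nu+\Delta .
\]
Observation~\ref{obs:mono} gives $E>(\beta-\Delta-1)\nu$. In particular $E=0$ forces $\nu=0$, which is $1$-consistency. For $\beta>\Delta+1$, inequality~\eqref{eq:missed} gives $O-A\le E+\Delta\nu\le CE$.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:single}]
Fix $0<\delta\le\Delta-1$. A round offers the unpredicted interval $[0,1+\delta)$ and ends if it is rejected. If it is accepted, the round continues with the predicted intervals $[0,1)$ and $[1,1+\Delta)$, both of which are blocked. After any number of rounds, $T=(\Delta+1)A/(1+\delta)$. Since $O$ grows without bound, robustness forces $A$ to do so too. Letting $\delta\to0$, every $(\alpha,\beta)$-merge has $\alpha\ge\Delta+1$. By Observation~\ref{obs:merge}, a $\beta$-robust and $C$-smooth algorithm thus satisfies $\beta-(\beta-1)/C\ge\Delta+1$. Both claims follow.
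\end{proof}

\section{The \overflow\ Algorithm}

This section uses no predictions. For $g>0$ define
\begin{equation}\label{eq:ladder}
h_0=-1,\qquad \ell_i=\max\{1,h_{i-1}\},\qquad h_i=h_{i-1}+g\ell_i=g(\ell_1+\dots+\ell_i)-1 .
\end{equation}
The value $h_m$ is continuous and strictly increasing in $g$, and ranges over $(-1,\infty)$. We fix the unique $g$ with $h_m=\Delta$ and put
\[
c(m,\Delta)=mg .
\]
Since $h_i=\max\{h_{i-1}+g,\,(1+g)h_{i-1}\}$, the sequence grows additively until it reaches $1$ and geometrically afterwards. Hence $h_m=\max_{1\le j\le m}(jg-1)(1+g)^{m-j}$, which is the formula in the abstract. Moreover $mg>2$, and the maximum is attained at $j=\lceil2/g\rceil$. The special cases listed in the introduction follow from this.

\begin{theorem}\label{thm:ratio}
For all $m\ge1$ and $\Delta>1$, the deterministic algorithm \overflow\ is $c(m,\Delta)$-competitive. No deterministic algorithm satisfies $|\opt|\le c'|\alg|+K$ on all instances with $c'<c(m,\Delta)$.
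\end{theorem}

\paragraph{Algorithm \overflow.}
The algorithm maintains a step function $L:\mathbb R\to[0,1]$, the \emph{level}, which is initially $0$. When $I=[r,d)$ arrives, it is rejected if $L=1$ throughout $I$. Otherwise it is accepted, and a volume of exactly $g|I|$ is added to $L$ as follows.
\begin{itemize}
\item \textbf{Pour.} If $\int_I(1-L)\ge g|I|$, choose $\varphi>0$ with $\int_I\min\{\varphi,1-L\}=g|I|$. Replace $L$ by $\min\{1,L+\varphi\}$ on $I$.
\item \textbf{Overflow.} Otherwise, choose $d'>d$ with $\int_r^{d'}(1-L)=g|I|$. Set $L=1$ on $[r,d')$.
\end{itemize}
Both operations preserve the following invariant: \emph{$L$ is non-increasing from the current release time onwards.}

\begin{lemma}\label{lem:value}
The intervals accepted by \overflow\ have total length at least $|\opt|/c(m,\Delta)$.
\end{lemma}
\begin{proof}
In a pour step, $\varphi\ge g\ge1/m$. So every arriving interval, accepted or not, either leaves $L(s)=1$ or raises $L(s)$ by at least $1/m$, at each of its points $s$. If $N(s)$ intervals of the instance contain $s$, the final level therefore satisfies $mL(s)\ge\min\{m,N(s)\}$. Thus
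\[
O\le\int\min\{m,N(s)\}\,ds\le m\int L=mg\,A .\qedhere
\]
\end{proof}

It remains to prove feasibility. We first show that the intervals running at a time $t$ cannot have spent much of their volume before $t$.

\begin{lemma}\label{lem:future}
Let $I=[r,d)$ be accepted and let $t\in I$. Suppose that accepting $I$ raises $L(t)$ by $\pi$. Then the volume that $I$ adds on $[t,\infty)$ is at least $g\max\{1,d-t\}-\pi$.
\end{lemma}
\begin{proof}
Let $w(s)$ be the increase of $L(s)$ caused by $I$, and let $a=\int_t^\infty w$. Put $d'=d$ in a pour step. The function $w$ vanishes outside $[r,d')$. On $[r,d')$ it equals $\min\{\varphi,1-L\}$ or $1-L$, so it is non-decreasing there by the invariant. This has two consequences. First,
\[
a\ge g|I|\,\frac{d'-t}{d'-r}\ge g|I|\,\frac{d-t}{d-r}=g(d-t).
\]
Second, $w\le\pi$ on $[r,t]$, so $a\ge(g-\pi)|I|$. As $a\ge0$ and $|I|\ge1$, this gives $a\ge g-\pi$. The two bounds together prove the lemma.
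\end{proof}

\begin{lemma}\label{lem:feasible}
No point lies in more than $m$ intervals accepted by \overflow.
\end{lemma}
\begin{proof}
Suppose that accepted intervals $I_1,\dots,I_{m+1}$ all contain $t$. Write $I_j=[r_j,d_j)$ and $z_j=\max\{1,d_j-t\}$. Number the intervals so that $z_1\le\dots\le z_{m+1}\le\Delta$. This need not be their order of arrival. Let $\pi_j$ be the increase of $L(t)$ caused by $I_j$, so that $\sum_j\pi_j\le1$. We claim that
\begin{equation}\label{eq:growth}
z_i>g(z_1+\dots+z_{i-1})-1\qquad(1\le i\le m+1).
\end{equation}

Fix $i$ and let $I_e$ be the last of $I_1,\dots,I_i$ to arrive. Consider $L$ just before $I_e$ is accepted. There is a point $s\in I_e$ with $L(s)<1$, and by the invariant $L<1$ on all of $[s,\infty)$. Since $s<d_e\le t+z_i$, we get $\int_t^{t+z_i}L<z_i$.

Each $I_j$ with $j\le i$ and $j\ne e$ has already added its volume, and none of that volume lies beyond $t+z_i$. Indeed, a pour step stays inside $I_j$, and $d_j\le t+z_i$. An overflow step sets $L=1$ on some $[r_j,d')$ with $r_j\le s$, so $d'\le s$. Lemma~\ref{lem:future} now yields
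\[
z_i>\sum_{j\le i,\ j\ne e}(gz_j-\pi_j)\ge g(z_1+\dots+z_{i-1})-1,
\]
where we used $z_e\le z_i$. This proves~\eqref{eq:growth}.

Now compare with~\eqref{eq:ladder}. If $z_j\ge\ell_j$ for all $j<i$, then~\eqref{eq:growth} gives $z_i>h_{i-1}$, and hence $z_i\ge\ell_i$. By induction $z_{m+1}>h_m=\Delta$, a contradiction.
\end{proof}

Lemmas~\ref{lem:value} and~\ref{lem:feasible} prove the first half of Theorem~\ref{thm:ratio}.

\subsection{Lower Bound}\label{sec:lb}

\begin{proof}[Proof of the second half of Theorem~\ref{thm:ratio}]
Fix $0<\delta\le\Delta-1$, and note that $1=\ell_1\le\dots\le\ell_{m+1}=\Delta$. A round has two phases.

\emph{Phase 1.} Start with $t=1$ and $t'=1+\delta$. Offer $[0,d)$ with $d=(t+t')/2$. If it is accepted, set $t'=d$, and otherwise set $t=d$. Repeat until $m$ intervals have been rejected, which takes at most $2m$ offers. For the final value of $t$, all rejected intervals end by $t$ and all accepted intervals contain $t$.

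\emph{Phase 2.} While the algorithm has accepted exactly $i$ intervals in this round, offer copies of $[t,t+\ell_{i+1})$. End the round as soon as $m$ consecutive offers of this phase have been rejected. This must happen, because all accepted intervals contain $t$, and so $i\le m$.

Let $i$ be the final number of accepted intervals. The $j$-th of them has length at most $(1+\delta)\ell_j$, so $A\le(1+\delta)(1+h_i)/g$. The $m$ rejected intervals of Phase~1 and the last $m$ intervals of Phase~2 form a feasible set. Hence
\[
O\ge m(1+\ell_{i+1})\ge m(1+h_i)\ge\frac{c(m,\Delta)}{1+\delta}\,A .
\]
Every round has $O\ge2m$. Choosing $\delta$ small and playing many rounds therefore violates $O\le c'A+K$.
\end{proof}

\section{Predictions on Parallel Machines}

Define
\[
P_m(u,v)=\sum_{i=0}^m\binom mi^2u^iv^{m-i},\qquad
\Lambda_m(x,y)=\max_{0\le\lambda\le1}P_m\big(\lambda x,(1-\lambda)y\big).
\]
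The form $P_m(u,v)$ is $(v-u)^m$ times the Legendre polynomial of degree $m$ at $\frac{v+u}{v-u}$.

\begin{theorem}\label{thm:frontier}
Fix $m\ge1$ and $0<y<mx$, and put
\[
\alpha=\frac{\Delta^{1/m}}x,\qquad\beta=\frac{m\Delta^{1/m}}y,\qquad C=\frac{\beta-1}{\beta-\alpha}.
\]
The following holds for all sufficiently large $\Delta$.
\begin{enumerate}
\item If $\Lambda_m(x,y)<1$, some deterministic algorithm is $\beta$-robust and $C$-smooth.
\item If $\Lambda_m(x,y)>1$, no deterministic algorithm is an $(\alpha,\beta)$-merge. In particular, none is $\beta$-robust and $C$-smooth.
\end{enumerate}
\end{theorem}

The condition $y<mx$ only says that $\alpha<\beta$. Without it, being a merge is the same as being robust. We first reduce part~1 to a family of linear guarantees, and then meet each of them with a threshold rule.

\subsection{The \catchup\ Framework}

\begin{lemma}\label{lem:switch}
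Let $1<\alpha<\beta$ and $0<\epsilon\le1$. Suppose that for every $\lambda\in[0,1]$ there is a deterministic algorithm $\mathcal B_\lambda$ that satisfies, on every instance,
\begin{equation}\label{eq:linear}
A\ge\lambda\frac T\alpha+(1-\lambda)\frac O\beta+\epsilon\,O .
\end{equation}
Then some deterministic algorithm is $\beta$-robust and $\frac{\beta-1}{\beta-\alpha}$-smooth.
\end{lemma}

\begin{proof}
Let $D=4m\Delta$ and $H=2D/\epsilon$, and let $K_0$ be a large constant chosen below. Cut the arrival sequence into consecutive \emph{blocks}. Write $O_B$ and $T_B$ for the optimum and the predicted length of block $B$ on its own. A block is \emph{complete}, and the next one begins, as soon as $O_B\ge H$. Thus $T_B\le O_B\le2H$ for every block.

\emph{The algorithm.} If $O\le\beta A+K_0$ holds just before a block, it is a \emph{trust block}, and its \emph{plan} consists of its predicted intervals. Otherwise it is a \emph{fallback block}, and its plan is the output of a fresh copy of $\mathcal B_\lambda$ run on the block. We accept each planned interval for which a machine is free.

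For a fallback block, let $G_B$ be the length of its plan minus $D$. To choose $\lambda$, we keep two deficits $u,v$, initially $0$, and use $\lambda=u/(u+v)$, or $\lambda=0$ if both vanish. After each complete fallback block we update
\[
u\leftarrow\max\{0,u+a\},\quad v\leftarrow\max\{0,v+b\},\qquad\text{where } a=\frac{T_B}\alpha-G_B,\quad b=\frac{O_B}\beta-G_B .
\]

\emph{Cost of switching.} A planned interval is always accepted if it is released at least $\Delta$ after the first interval of its block. So each block loses at most $2m\Delta=D/2$ of its plan. The release times of a complete block span at least $H/m-\Delta\ge\Delta$, so a block can only be obstructed by the preceding one. Consequently a trust block loses nothing unless it follows a fallback block. At all times, therefore,
\begin{equation}\label{eq:gain}
A\ge\sum_{B\text{ fallback}}G_B+\sum_{B\text{ trust}}T_B .
\end{equation}

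\emph{The deficits are bounded.} In each update $|a|,|b|\le3H$, and~\eqref{eq:linear} gives
\[
ua+vb\le(u+v)(D-\epsilon H)=-(u+v)D .
\]
So $u^2+v^2$ increases by at most $18H^2-2D(u+v)$, and it can only increase while $u+v<9H^2/D$. Hence $u$ and $v$ never exceed some constant $K_1$. For any consecutive segment of the sequence of complete fallback blocks, it follows that
\begin{equation}\label{eq:both}
\sum T_B\le\alpha\Big(\sum G_B+K_1\Big),\qquad\sum O_B\le\beta\Big(\sum G_B+K_1\Big).
\end{equation}

\emph{Robustness.} The first block is a trust block. Let $O_0\le\beta A_0+K_0$ be the values just before the last trust block, and let $G$ be the sum of $G_B$ over the complete blocks after it. Then $A\ge A_0+G$. The last trust block and a possible incomplete block add at most $4H$ to the optimum. By~\eqref{eq:both},
\[
O\le O_0+4H+\beta(G+K_1)\le\beta A+K_0+4H+\beta K_1 .
\]

\emph{Smoothness.} If there is no fallback block, then $A=T$. Otherwise, let primes denote values just before the last fallback block, and let $G'$ and $S'$ be the two sums in~\eqref{eq:gain} at that moment. Then $O'>\beta(G'+S')+K_0$, and $T'\le S'+\alpha(G'+K_1)$ by~\eqref{eq:both}. Observation~\ref{obs:mono} gives
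\[
E>(\beta-\alpha)G'+K_0-\alpha K_1-m\Delta .
\]
On the other hand,~\eqref{eq:gain} and~\eqref{eq:both} give
\[
T-A\le\sum_{B\text{ fallback}}(T_B-G_B)\le(\alpha-1)G'+\alpha K_1+3H .
\]
The constants $K_1$ and $H$ do not depend on $K_0$. For large enough $K_0$ we thus have $T-A\le\frac{\alpha-1}{\beta-\alpha}E$, and so $O-A=E+T-A\le\frac{\beta-1}{\beta-\alpha}E$.
\end{proof}

Taking every $\mathcal B_\lambda$ to be \overflow, with $\epsilon=1/c(m,\Delta)-1/\alpha$, gives a guarantee for all parameters.

\begin{proposition}\label{prop:all}
For all $m$ and $\Delta$ and all $\beta>\alpha>c(m,\Delta)$, some deterministic algorithm is $\beta$-robust and $\frac{\beta-1}{\beta-\alpha}$-smooth.
\end{proposition}

For $m=1$ this is optimal by Theorem~\ref{thm:single}. For larger $m$, a fallback algorithm that reads the predictions can lower $\alpha$ by a factor of up to $m$.

\subsection{The \tmerge\ Algorithm}

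For parameters $p\ge0$ and $q>0$ and integers $0\le f,n\le m$, define
\[
\theta(f,n)=\Delta\sum_{i=0}^f\binom fi\binom ni p^iq^{f-i}.
\]
This is non-decreasing in $n$ and at least $\Delta q^f$. Also $\theta(0,n)=\Delta$ and $\theta(m,m)=\Delta P_m(p,q)$. Pascal's rule and the identity $\sum_{j<n}\binom ji=\binom n{i+1}$ give
\begin{equation}\label{eq:rec}
\theta(f+1,n)=q\,\theta(f,n)+p\sum_{j=0}^{n-1}\theta(f,j).
\end{equation}

\paragraph{Algorithm \tmerge.}
At any moment, let $f$ be the number of free machines. If $f<m$, let $\tau$ be the earliest deadline of a running accepted interval. Let $n$ be $m$ minus the number of predicted intervals seen so far whose deadline exceeds $\tau$. These intervals all contain $\tau$, so $n\ge0$.

When $I$ arrives, first update $n$ to account for $I$. Accept $I$ if $f=m$, and reject it if $f=0$. Otherwise accept it if and only if $|I|\ge\theta(f,n)$.

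\begin{lemma}\label{lem:threshold}
If $\theta(m,m)\le1$, then on every instance \tmerge\ satisfies
\[
p\,T+\frac qm\,O\le\Big(1+mp+q+\frac m{\Delta q^{m-1}}\Big)A .
\]
\end{lemma}

\begin{proof}
Fix an optimal solution, and let $U\subset\mathbb R$ be the union of the accepted intervals. A feasible set has length at most $mA$ inside $U$. So the parts of predicted and optimal intervals inside $U$ contribute at most $(mp+q)A$ to the left-hand side. Outside $U$, only rejected intervals contribute.

Order all acceptances and completions in time, one event after another, with completions preceding arrivals at the same instant. These events cut the execution into \emph{epochs}, during each of which the set of running intervals is fixed. Nothing is rejected in an epoch with $f=m$. Consider an epoch with $f<m$, and let $n_0$ be the value of $n$ at its start. During the epoch $\tau$ is fixed and $n$ does not increase.

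An interval $[r,d)$ rejected in this epoch has $r<\tau$ and $[r,\tau)\subseteq U$. Its length is at most $\theta(f,n)$ for the value of $n$ on its arrival, and this also holds for $f=0$. Its part outside $U$ therefore lies in $[\tau,\tau+\theta(f,n_0))$. All these parts together contribute at most $m\,\theta(f,n_0)$ to $O$. If the interval is predicted and has a part outside $U$, then $d>\tau$, so its arrival lowers $n$. Such intervals thus see distinct values $n<n_0$. By~\eqref{eq:rec}, the epoch contributes at most
\[
q\,\theta(f,n_0)+p\sum_{j<n_0}\theta(f,j)=\theta(f+1,n_0)
\]
outside $U$. We charge this amount to an accepted interval.

\begin{itemize}
\item \textbf{Case 1: the epoch starts with the acceptance of $J$.} Then $J$ found $f+1$ free machines. If $f+1=m$, then $\theta(f+1,n_0)\le1\le|J|$. Otherwise $|J|\ge\theta(f+1,n)$ for the value $n$ used in the decision. Accepting $J$ can only decrease $\tau$, so $n_0\le n$, and again $\theta(f+1,n_0)\le|J|$. These charges total at most $A$.

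\item \textbf{Case 2: the epoch starts with a completion.} Just before it, $m-f+1$ intervals were running. Let $J$ be the most recently accepted among them. The others were running when $J$ arrived, so $J$ found at most $f<m$ free machines. We have $q\le1$, because $\Delta q^m\le\theta(m,m)\le1$. Hence $|J|\ge\Delta q^f$. Repeated use of~\eqref{eq:rec} gives $q^{m-f-1}\theta(f+1,m)\le\theta(m,m)\le1$, and therefore
\[
\theta(f+1,n_0)\le q^{f+1-m}\le\frac{|J|}{\Delta q^{m-1}} .
\]
The completing interval is $J$ itself or was running when $J$ arrived. So $J$ receives at most $m$ charges of this kind.
\end{itemize}
Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:frontier}]
Since $\Lambda_m(x,y)<1$, there is $\delta>0$ such that, for all $\lambda\in[0,1]$, the numbers
\[
u=(1+\delta)\lambda x,\qquad v=(1+\delta)\big((1-\lambda)y+\delta\big)
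\]
satisfy $P_m(u,v)\le1$. In particular $u\le1$ and $\delta\le v\le1$. Let $\mathcal B_\lambda$ be \tmerge\ with $p=u\Delta^{-1/m}$ and $q=v\Delta^{-1/m}$. Then $\theta(m,m)=P_m(u,v)\le1$. The factor in Lemma~\ref{lem:threshold} is at most $1+(m+1+m\delta^{1-m})\Delta^{-1/m}$. For large $\Delta$ this is at most $1+\delta$, for all $\lambda$ at once. Hence~\eqref{eq:linear} holds with $\epsilon=\delta\Delta^{-1/m}/m$, and Lemma~\ref{lem:switch} applies.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:frontier}]
By continuity, there are $\lambda\in(0,1)$ and $\rho>1$ with $P_m(\lambda x,(1-\lambda)y)=\rho^m$. Put
\[
p=\frac{\lambda x}{\rho}\,\Delta^{-1/m},\qquad q=\frac{(1-\lambda)y}{\rho}\,\Delta^{-1/m},
\]
so that $\theta(m,m)=1$. Averaging the two guarantees of an $(\alpha,\beta)$-merge shows that
\begin{equation}\label{eq:target}
\rho\Big(p\,T+\frac qm\,O\Big)-A=\lambda\frac T\alpha+(1-\lambda)\frac O\beta-A
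\end{equation}
is bounded above over all instances. We describe a round that increases it by a fixed positive amount, which is a contradiction.

Fix $\epsilon>0$ with $\rho(1-\epsilon)>1$. We have $\theta(f,n)=\Theta(\Delta^{1-f/m})$, with constants independent of $\Delta$. So for large $\Delta$, all $f<m$ and all $n,n'$,
\begin{equation}\label{eq:scales}
1\le\theta(f,n)\le\Delta\qquad\text{and}\qquad\theta(f+1,n')\le\epsilon\,\theta(f,n).
\end{equation}

All intervals of the round start at time $0$. The first is unpredicted and has length $1$. If it is rejected, the round ends and~\eqref{eq:target} increases by $\rho q/m$. Otherwise the round enters state $(m-1,m)$. In general, state $(f,n)$ means that $f$ machines are free, $m-n$ predicted intervals have been offered, and the last accepted interval has length $\theta(f+1,n)$.

In state $(f,n)$, offer $m$ unpredicted intervals of length $\theta(f,n)$. Then offer predicted intervals of lengths $\theta(f,n-1),\theta(f,n-2),\dots,\theta(f,0)$. As soon as the algorithm accepts an interval, of length $\theta(f,j)$ say, move to state $(f-1,j)$. This is consistent with the meaning of a state. At most $m$ predicted intervals are offered in the round, so they are feasible.

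The round ends when the whole list of some state $(f,n)$ is rejected, which happens at the latest when $f=0$. Then $O\ge m\,\theta(f,n)$ and $T\ge\sum_{j<n}\theta(f,j)$. By~\eqref{eq:scales}, each accepted length is at most $\epsilon$ times the next one, so $A\le\theta(f+1,n)/(1-\epsilon)$. Now~\eqref{eq:rec} gives
\[
p\,T+\frac qm\,O\ge\theta(f+1,n)\ge(1-\epsilon)A .
\]
Since $A\ge1$, the round increases~\eqref{eq:target} by at least $\rho(1-\epsilon)-1>0$.
\end{proof}

\paragraph{The Shape of the Trade-off.}
Fix $0<y<1$, so that $\beta$ is asymptotically $1/y$ times the optimal ratio $c(m,\Delta)$. Let $x^*$ be the unique solution of $\Lambda_m(x^*,y)=1$. Since $P_m(u,v)\le(mu+v)^m$, we have $x^*\ge1/m$. By Theorem~\ref{thm:frontier}, the optimal slope tends to
\[
\frac{mx^*}{mx^*-y}\qquad\text{as }\Delta\to\infty .
\]
The derivative of $P_m(\lambda x,1-\lambda)$ at $\lambda=0$ is $m(mx-1)$. So $\Lambda_m(x,1)>1$ for every $x>1/m$, and hence $x^*\to1/m$ as $y\to1$. Thus, for every $m$, the limiting slope diverges as the robustness approaches its optimal value.

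Away from that point, additional machines help considerably. Writing $P_m$ as a sum of squares shows that it lies between $(\sqrt u+\sqrt v)^{2m}/(m+1)$ and $(\sqrt u+\sqrt v)^{2m}$. Maximizing over $\lambda$ gives
\[
\frac{(x+y)^m}{m+1}\le\Lambda_m(x,y)\le(x+y)^m .
\]
For example, at twice the optimal robustness and $m\ge 2$, the limiting slope is at most $m/(m-1)$. Proposition~\ref{prop:all} only gives $2$.

\section{Randomized Setting}

An algorithm with $b$ random bits is a uniformly random choice among $2^b$ deterministic algorithms. The instance is fixed before this choice is made.

\begin{proposition}\label{prop:bits}
On a single machine, the optimal competitive ratio with $b$ random bits is exactly $c(2^b,\Delta)$.
\end{proposition}
\begin{proof}
Let $M=2^b$. For the upper bound, give $M$ copies of each interval to \overflow\ on $M$ machines, place each accepted copy on the first free machine, and follow one machine chosen uniformly in advance. The simulated instance has optimum at least $M|\opt|$. By Theorem~\ref{thm:ratio}, the expected accepted length is at least $|\opt|/c(M,\Delta)$.

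For the lower bound, run the adversary of Section~\ref{sec:lb}, with the ladder~\eqref{eq:ladder} for $m=M$, against all $M$ deterministic algorithms at once. An offer counts as rejected if all of them reject it, and $i$ is the number of them that have accepted an interval. End each phase at its first rejected offer. The total length accepted by the $M$ algorithms is again at most $(1+\delta)(1+h_i)/g$, while $|\opt|\ge1+\ell_{i+1}\ge1+h_i$. So the ratio is at least $Mg/(1+\delta)$, and we let $\delta\to0$.
\end{proof}

\section{Conclusion}

We determined the deterministic competitive ratio of online interval scheduling for every number of machines and every range of lengths. We also determined the price that a deterministic algorithm pays in robustness for being smooth. For $m\ge2$ this second result is asymptotic in $\Delta$, and the exact trade-off at finite $\Delta$ remains open. We have not optimized the additive constant in Lemma~\ref{lem:switch}. It would also be interesting to know whether \overflow\ extends to machines with compatibility constraints, where the bounds of~\cite{EFKN} differ by an additive constant.

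\begin{thebibliography}{99}
\small
\bibitem{ASSS} A.~Antoniadis, A.~Shahheidar, G.~Shahkarami, A.~Soltani. A switching framework for online interval scheduling with predictions. AAAI 2026.
\bibitem{Bla} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 1956.
\bibitem{BB} A.~Blum, C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 2000.
\bibitem{BFKL} J.~Boyar, L.~M. Favrholdt, S.~Kamali, K.~S. Larsen. Online interval scheduling with predictions. WADS 2023.
\bibitem{EFKN} F.~Ekbatani, Y.~Feng, I.~Kash, R.~Niazadeh. Online job assignment. arXiv:2506.06893.
\bibitem{EADL} A.~Elenter, S.~Angelopoulos, C.~D\"urr, Y.~Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. NeurIPS 2024.
\bibitem{FGK} U.~Faigle, R.~Garbe, W.~Kern. Randomized online algorithms for maximizing busy time interval scheduling. \emph{Computing}, 1996.
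\bibitem{FKLMSY} A.~Fiat, R.~Karp, M.~Luby, L.~McGeoch, D.~Sleator, N.~Young. Competitive paging algorithms. \emph{J. Algorithms}, 1991.
\bibitem{GG} S.~Goyal, D.~Gupta. The online reservation problem. \emph{Algorithms}, 2020.
\bibitem{Han} Z.~Han. Online interval selection with binary predictions: optimal consistency and a continuous robustness tradeoff. arXiv:2610.37361.
\bibitem{HM} S.~Hart, A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 2000.
\bibitem{JSS} S.~Jamalabadi, C.~Schwiegelshohn, U.~Schwiegelshohn. Commitment and slack for online load maximization. SPAA 2020.
\bibitem{Kar} C.~Karavasilis. Interval selection with binary predictions. 2025.
\bibitem{Lee} J.-H. Lee. Online deadline scheduling: multiple machines and randomization. SPAA 2003.
\bibitem{LT} R.~J. Lipton, A.~Tomkins. Online interval scheduling. SODA 1994.
\bibitem{LV} T.~Lykouris, S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{J. ACM}, 2021.
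\bibitem{NSBT} H.~Nekouyan, B.~Sun, R.~Boutaba, X.~Tan. Online rounding schemes for $k$-rental problems. arXiv:2507.19649.
\bibitem{kserver} Optimal consistency-robustness tradeoffs for the learning-augmented $k$-server problem. arXiv:2612.31462.
\bibitem{caching} Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.
\end{thebibliography}

\end{document}
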